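# ON SUBSPACES WHERE A GAUGE IS NEARLY A SKEWED NORM: TWO BOUNDS WITH EXPONENT ONE THIRD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A skewed norm is a positive definite sum of a norm and a linear function. We ask on how large a subspace an arbitrary gauge on $\mathbb R^n$ must resemble one. For $0<\delta\le 1/10$ and all large $n$ we construct a gauge that is not within a factor $(\log n)^{\delta/50}$ of a skewed norm on any subspace of dimension at least $n^{1/3+\delta}$. For its symmetrization, the same factor bounds from below the unconditional constants of all these subspaces. Earlier examples needed dimension of order $\sqrt n$ or more. Conversely, for large $n$ every gauge has a $C\log^3 n$-unconditional basis on some subspace of dimension at least $c(n/\log n)^{1/3}$. The powers of the logarithm differ, so no exact threshold is claimed. Both results translate into dominance statements for Fermat–Weber problems on flats.

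**Keywords:** Asymmetric distance, skewed norms, dominance, symmetric projections, unconditional bases.

## 1. Introduction

Travel against a wind or up a slope leads to distances given by a gauge rather than a norm. Plastria [17] isolated the gauges which differ from a norm only by a linear function, the skewed norms. He proved that they are exactly the gauges whose dual ball has a centre of symmetry. For smooth skewed norms he also extended the dominance theorem of Witzgall [20], replacing the simple majority by a majority depending on the skewness of the distance. The skewness was later shown to govern dominance [18] and robustness [5] for general gauges.

Most gauges are far from all skewed norms. One may still hope that a given gauge is close to one on a large subspace, or equivalently that its dual ball has a nearly symmetric projection of large rank. Dvoretzky's theorem provides dimension of order $\log n$. The dichotomy of Alon and Milman [1], extended to non-symmetric bodies by Naszódi [16], provides dimension $\exp(c\sqrt{\log n})$ with bounded distortion. Klartag and Novikov [11] treat distortions very close to 1.

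In the other direction, Gluskin, Litvak and Tomczak-Jaegermann [7] constructed a body whose projections of rank much larger than $\sqrt{n\log n}$ are far from symmetric. For norms the companion question concerns subspaces with an unconditional basis, and the examples of Figiel and Johnson [6] also stop at the scale $\sqrt n$. We know of no earlier example with a smaller exponent for either question.

In this paper we show that the square root is not the threshold for bounded distortion. For every fixed $\delta>0$, near symmetry and unconditionality can both fail on all subspaces of dimension $n^{1/3+\delta}$, with a distortion growing like a small power of $\log n$ (theorem 8). On the other hand, in dimension $c(n/\log n)^{1/3}$ both are always available with distortion $C\log^3n$ (theorem 3). We do not prove that $1/3$ is the exact threshold for either bounded or polylogarithmic distortion.

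Several ideas are borrowed. Blocks with random signs come from Amir and Milman [2] and Gowers [8]. Lemma 2 is an elementary instance of the container method [3, 19]. Random polytopes are used in the spirit of [6, 7]. The chains of section 4, in which each part encodes the admissible choices for the next, are a finite random version of the coding of Maurey and Rosenthal [14].

## 2. Convex analytical and probabilistic preliminaries

We write $|x|$ for the Euclidean norm, $P_E$ for the orthogonal projection on $E$, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants.

A *gauge* $\gamma$ is a sublinear function that is positive away from the origin. It is the support function of its dual ball $K$. Its *skewness* on a subspace $E$ is

$$s(\gamma,E)=\max\{\gamma(x)/\gamma(-x): 0\ne x\in E\}.$$

We call $\gamma$ *$D$-close to a skewed norm* on $E$ if $\gamma'\le\gamma\le D\gamma'$ on $E$ for some gauge $\gamma'(x)=\nu(x)-\langle u,x\rangle$, with $\nu$ a norm. The *Minkowski asymmetry* of a convex body $B$ is the least $D$ such that $-(B-u)\subset D(B-u)$ for some $u$. A basis $(y_j)$ of $E$ is *$D$-unconditional* if

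$$\gamma\Big(\sum \pm t_jy_j\Big)\le D\,\gamma\Big(\sum t_jy_j\Big)$$

for all coefficients and signs. This implies $s(\gamma,E)\le D$.

**LEMMA 1**

If $s(\gamma,E)\le D$, then $\gamma$ is $D$-close to a skewed norm on $E$, and $P_EK$ has Minkowski asymmetry at most $D$. Conversely, either conclusion implies $s(\gamma,E')\le D$ for a subspace $E'$ of codimension at most one in $E$.

*Proof*

The support function of $P_EK$ is the restriction of $\gamma$ to $E$. For the first claim take $u=0$ and $\nu(x)=\max(\gamma(x),\gamma(-x))/D$. For the converse take $E'=E\cap u^\perp$. □

**EXAMPLE 1**

On the hyperplane $\sum x_i=0$ of $\mathbb R^{2d}$, the gauge $\max_i x_i$ has skewness $2d-1$. Yet it is a norm on the $d$-dimensional subspace where $x_{2i}=-x_{2i-1}$ for all $i$. So great asymmetry of the whole space does not exclude large symmetric subspaces.

We use the following known facts.

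**(F1)** (Dvoretzky–Rogers; [15, theorem 3.4].) An $n$-dimensional normed space contains $\lfloor n/2\rfloor$ vectors $x_i$ with $\|x_i\|\ge1/4$ and $\|\sum t_ix_i\|\le|t|$ for all $t$.

**(F2)** (John [10].) Let $\max_l|\langle v_l,x\rangle|$ be a norm on a $d$-dimensional space $E$. There is a scalar product $(\cdot,\cdot)$ on $E$ such that the vectors $a_l\in E$ defined by $(a_l,x)=\langle v_l,x\rangle$ satisfy $(a_l,a_l)\le1$, and such that $\mathbb E(a_i,x)^2=(x,x)/d$ on $E$ for a suitable random index $i$.

**(F3)** (Chernoff.) A sum of independent variables in $[0,a]$ with mean at most $x/8$ is at least $x$ with probability at most $e^{-x/a}$. We also use the inequalities of Hoeffding and Bernstein. All three remain valid for sampling without replacement [9].

**(F4)** (Symmetrization and contraction; [13, chapters 4 and 6].) Let $\eta_i$ be Bernoulli variables of mean $p$ and $\varepsilon_i$ uniform signs, all independent. For any bounded set of vectors $f$,

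$$\mathbb E\sup_f\sum(\eta_i-p)|f_i|\le2\,\mathbb E\sup_f\sum\varepsilon_i\eta_if_i .$$

**(F5)** (Klein and Rio [12].) Let $S=\sup_g\sum_i g_i(X_i)$, where the $X_i$ are independent, the class of $g$ is countable, $\mathbb Eg_i(X_i)=0$, $|g_i|\le\tau$ and $\sum_i\mathbb Eg_i(X_i)^2\le V$. Then

$$\mathbb P(|S-\mathbb ES|\ge x)\le2\exp\Big(-\frac{x^2}{2V+4\tau\mathbb ES+3\tau x}\Big).$$

## 3. Subspaces of small skewness

For a finite set $Z$, let $Z_p$ be the random subset retaining each element independently with probability $p$. We first show that a property of samples from all small sets passes, with a logarithmic loss, to a sample from the whole set.

**LEMMA 2**

Let $\mathcal H\ni\emptyset$ be a family of subsets of $Z$ closed under taking subsets, with $|Z|\ge8$. Let $h(W)$ be the largest size of a member of $\mathcal H$ contained in $W$. Let $r\ge1$ and $1/p\ge4$ be integers. Suppose that $\mathbb Eh(Y_p)<r/4$ for every $Y\subset Z$ of size $r/p$. Then

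$$\mathbb P\big(h(Z_p)\ge8r\log^2|Z|\big)\le|Z|^{-2}.$$

*Proof*

Let $X\subset Z$ with $|X|\ge r/p$, and let $Y$ be a uniformly random subset of $X$ of size $r/p$. With probability at least $1/2$ the set $Y_p$ has at least $r$ elements, and given its size it is uniform. Hence the set $W$ formed by $r$ independent uniform samples from $X$ satisfies

$$\mathbb Eh(W)<r/2.\tag{1}$$

Define the *rank* of $T\in\mathcal H$, $T\subset X$, by downward induction. It is the largest $j$ such that either $j=0$, or at least $|X|/2$ elements $i\in X\setminus T$ give a member $T\cup\{i\}$ of $\mathcal H$ of rank at least $j-1$.

The rank of $\emptyset$ is less than $r$. Otherwise we could read the $r$ samples in turn, each extending the current set with probability at least $1/2$ while lowering its rank by at most one. This would contradict (1).

Let $X_T$ consist of $T$ and of those $i\in X\setminus T$ for which $T\cup\{i\}\in\mathcal H$ has rank at least that of $T$. By the definition of rank, $|X_T|<|X|/2+|T|$. Given $A\in\mathcal H$ with $A\subset X$, start from $T=\emptyset$ and add an element of $A\setminus X_T$ as long as there is one. Each step lowers the rank, so we end with $|T|<r$ and $A\subset X_T$. Thus every member of $\mathcal H$ inside $X$ lies in one of at most $|Z|^r$ sets of size at most $3|X|/4$.

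Start from $X=Z$ and iterate at most $4\log|Z|$ times. We obtain at most $\exp(4r\log^2|Z|)$ sets of size less than $r/p$, such that each member of $\mathcal H$ lies in one of them. Apply (F3) to the intersection of each with $Z_p$ and take a union bound. □

**THEOREM 3**

For all sufficiently large $n$, every gauge on $\mathbb R^n$ has a $C\log^3n$-unconditional basis on some subspace of dimension at least $c(n/\log n)^{1/3}$. On this subspace its skewness is at most $C\log^3 n$.

*Proof*

Let $Q$ be a large absolute integer constant. Let $k$ be the largest integer with $3Qk^3\log k\le n$, and put $p=1/(Qk)$ and $M=k/p$. Apply (F1) to the norm $\max(\gamma(x),\gamma(-x))$. For $f\in K$ write $f_i=\langle f,x_i\rangle$. Then

$$\sum_i f_i^2\le1\quad(f\in K),\qquad \max_{f\in K}|f_i|\ge1/4 .$$

For an index set $Y$ put $U(Y)=\max_{f\in K}\sum_{i\in Y}|f_i|$ and $\bar U(Y)=\mathbb EU(Y_p)$. If $|Y|=M$, then $1/8\le\bar U(Y)\le\sqrt k$.

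*Choice of the blocks.* Choose $\lceil k\log k\rceil$ disjoint sets of size $M$ in succession, each maximizing $\bar U$ among the remaining indices. By the pigeonhole principle there are $\theta\ge1/8$ and $k$ of these sets, say $Z_1,\dots,Z_k$, with $\theta\le\bar U(Z_j)\le2\theta$. Let $Z$ be their union, so $|Z|=Qk^3$. The greedy choice gives

$$\bar U(Y)\le2\theta\qquad(Y\subset Z,\ |Y|\le M).\tag{2}$$

With $\eta_i$ the indicators of $Z_p$ and $\varepsilon_i$ independent signs, set

$$Y_j=\sum_{i\in Z_j}\varepsilon_i\eta_ix_i .$$

*Large coordinates.* Put $\tau=9\theta/k$. For $t=2^j\tau\le1$ with $j\ge0$, let $\mathcal H_t$ consist of the subsets of $Z$ on which some $f\in K$ has $|f_i|>t$ throughout. By (2), lemma 2 applies with $r=\lceil9\theta/t\rceil\le k$. There are $O(\log k)$ values of $t$, and $rt\le17\theta$. So with probability $1-o(1)$,

$$\sum_{i\in Z_p,\ |f_i|>\tau}|f_i|\le C\theta\log^3k\qquad\text{for all }f\in K.\tag{3}$$

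*Small coordinates.* Let $\hat f_i=f_i$ if $|f_i|\le\tau$, and $\hat f_i=0$ otherwise. For $t\in\mathbb R^k$ define

$$\psi(t)=\sup_{f\in K}\sum_jt_j\sum_{i\in Z_j}\varepsilon_i\eta_i\hat f_i,\qquad\Psi(t)=\mathbb E\psi(t).$$

The function $\Psi$ is nonnegative and invariant under sign changes of $t$. For $\|t\|_\infty\le1$ apply (F5) with $V=p$ and $x=\Psi(t)/2+400\,\theta\log k$. The denominator in (F5) is at most $12\tau x$, so the failure probability is at most $2k^{-3k}$.

Both $\psi$ and $\Psi$ are $k^2$-Lipschitz for the maximum norm. We take a union bound over the grid of mesh $k^{-2}$ in the cube, and then use (3) and homogeneity. With probability $1-o(1)$, for all $t$,

$$\Big|\gamma\Big(\sum t_jY_j\Big)-\Psi(t)\Big|\le\tfrac12\Psi(t)+C\theta\log^3k\,\|t\|_\infty .\tag{4}$$

*A lower estimate.* By (F4),

$$\mathbb E\gamma(Y_j)\ge\tfrac12\big(\theta-p\sqrt M\big)=\tfrac12\big(\theta-Q^{-1/2}\big)\ge\theta/4 .$$

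Moreover $\gamma(Y_j)\le U(Z_j\cap Z_p)$. The latter variable is self-bounding, so its variance is at most its mean [4, section 3.3]. Hence $\mathbb E\gamma(Y_j)^2\le20\theta^2$. The Paley–Zygmund inequality gives $\gamma(Y_j)\ge\theta/8$ with probability at least $1/1280$.

Choose $f^j\in K$, depending only on $Y_j$, with $\langle f^j,Y_j\rangle=\gamma(Y_j)$. By independence and Cauchy–Schwarz,

$$\mathbb E\sum_{l\ne j}|\langle f^j,Y_l\rangle|\le\sqrt{pk}=Q^{-1/2}.$$

Call $j$ *good* if $\gamma(Y_j)\ge\theta/8$ and this sum is at most $\theta/16$. For large $Q$, each $j$ is good with probability at least $1/2560$. So there is an outcome satisfying (4) with at least $ck$ good indices.

Group the good indices in disjoint pairs, and let $y_a$ be the difference of the two blocks in pair $a$. In $\sum t_ay_a$ some good block has coefficient $+\|t\|_\infty$. Evaluating its functional gives

$$\gamma\Big(\sum t_ay_a\Big)\ge\frac\theta{16}\|t\|_\infty .\tag{5}$$

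In particular the $y_a$ are linearly independent. Applying (4) twice and then (5),

$$\gamma\Big(\sum\pm t_ay_a\Big)\le3\gamma\Big(\sum t_ay_a\Big)+C\theta\log^3k\,\|t\|_\infty\le C\log^3k\ \gamma\Big(\sum t_ay_a\Big).\qquad\square$$

## 4. Gauges of large skewness on every large subspace

Fix $0<\delta\le1/10$, and let $n$ be large in terms of $\delta$. Put

$$\kappa=n^{\delta/10},\quad k=\lfloor n^{1/3}\kappa^{10}/3\rfloor,\quad\rho=n^{1/6}\kappa^{-5},\quad N=n^3,$$

$$L=\lfloor\sqrt{\log n}\rfloor,\quad H=\lceil20/\delta\rceil,\quad\lambda=L^{1/H},$$

$$m_j=\lceil n^{1/3}\rceil\lceil\log^2n\rceil^{j-1},\qquad m=m_1+\dots+m_L=n^{1/3+o(1)}.$$

Let $\beta$ be the largest power of $1/2$ not exceeding $\log^{-3}n$, and let $\mathcal T=\{2,1,\frac12,\dots,\beta\}$.

The construction combines two mechanisms. A random polytope is very skew on a subspace unless that subspace contains many nearly disjoint sparse vectors. A second layer of functionals then detects the signs in certain sums of such vectors.

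**LEMMA 4**

There are unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with the following properties.

(i) $\frac1N\sum_l\max(\langle v_l,x\rangle,0)\ge c|x|/\sqrt n$ for all $x$.

(ii) $|\langle v_l,v_{l'}\rangle|\le C\sqrt{(\log n)/n}$ for $l\ne l'$.

(iii) If $\dim F=k$ and $|P_Fv_l|\le1/\rho$ for all $l$, then some $0\ne x\in F$ satisfies $\max_l\langle v_l,x\rangle\ge\kappa^4\max_l\langle v_l,-x\rangle$.

*Proof*

Take the $v_l$ independent and uniform on the sphere. We use the standard bounds $\mathbb P(|\langle v_l,e\rangle|>t)\le2e^{-nt^2/2}$ for a unit vector $e$, and $\mathbb P(|Pv_l|^2<k/2n)\le e^{-ck}$ for an orthogonal projection $P$ of rank $k$.

The first bound gives (ii). For a fixed unit $x$, Hoeffding's inequality shows that (i) fails with probability at most $e^{-cn^2}$. A $1/n$-net of the sphere then gives (i).

For (iii), put $\tau=20\rho^{-1}\sqrt{(\log n)/n}$ and fix $P$. Call $i$ *bad* if $|Pv_i|^2<k/2n$, or if some witness $l\ne i$ has $|Pv_l|\le2/\rho$ and $|\langle Pv_l,v_i\rangle|>\tau$.

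Suppose that all indices are bad, and fix one witness for each index that needs one. By a random partition of $[N]$ we find a set $A$ of at least $N/4$ indices whose witnesses lie outside $A$. For fixed $A$, condition on the vectors outside $A$. The indices of $A$ are then bad in this way independently, each with probability at most $e^{-ck}+2Nn^{-50}\le1/n$. So all indices are bad with probability at most $2^Nn^{-N/4}$.

The rank $k$ projections have an $n^{-2}$-net, in operator norm, of size $\exp(Cn^2\log n)$. Hence with probability $1-o(1)$ every $P$ in the net has an index that is not bad. Given $F$, take such an index $i$ for the net point nearest to $P_F$, and put $x=P_Fv_i$. Then $\langle v_i,x\rangle\ge k/3n$, while $|\langle v_l,x\rangle|\le2\tau$ for $l\ne i$. Finally $k/(6n\tau)\ge\kappa^4$. □

We fix such vectors and turn to the second layer. A *prefix* of level $h\in[H]$ and length $j\in\{0,\dots,L\}$ is a sequence

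$$\pi=(h,\sigma,A_1,\dots,A_j),\qquad\sigma\in[N^3],\quad A_i\subset[N],\quad|A_i|=m_i .$$

We call $\sigma$ its *seed* and write $\pi|i$ for its truncation to length $i$. For $z\in\mathbb R^N$ put

$$f_\pi(z)=\frac1L\sum_{i\le j}\frac1{m_i}\sum_{l\in A_i}z_l .$$

To each prefix of length less than $L$ attach an independent random set $R_\pi\subset[N]$, containing each element independently with probability $\kappa^{-h}$. A *chain* is a prefix of length $L$ with $A_{i+1}\subset R_{\pi|i}$ for all $0\le i<L$. Writing $h(\pi)$ for the level, define

$$\Phi(z)=\max\Big\{\max_lz_l,\ \max_{\pi\text{ a chain}}\lambda^{h(\pi)}f_\pi(z)\Big\},\qquad\gamma(x)=\Phi\big((\langle v_l,x\rangle)_{l\le N}\big).\tag{6}$$

The function $\Phi$ is $L$-Lipschitz for the maximum norm. By lemma 4(i), $\gamma$ is a gauge, and

$$\max_l\langle v_l,x\rangle\le\gamma(x)\le L\max_l\langle v_l,x\rangle.\tag{7}$$

Call $W\subset[N]$ *$h$-sparse* if $|W|\le m_1\kappa^h/L^2$. A prefix of level $h$ and length $j<L$ is *exceptional* for $W$ if $|R_\pi\cap W|\ge m_{j+1}/L$.

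**LEMMA 5**

(a) With probability $1-o(1)$, for each $h$ every $h$-sparse set has at most $N$ exceptional prefixes of level $h$.

(b) Suppose that $\|z\|_\infty\le H$, that $z_l\le t$ outside $W$ for some $t\ge0$, and that $f_{\pi'}(z)\le1/L$ for all prefixes $\pi'$ of level $h$ exceptional for $W$. Then every chain $\pi$ of level $h$ satisfies $f_\pi(z)\le t+(2H+1)/L$.

*Proof*

(a) Fix $h$ and $W$. By (F3), a prefix of length $j$ is exceptional with probability at most $e^{-m_{j+1}/L}$. There are at most $\exp(Cm_{j+1}/\log n)$ such prefixes, so the expected number of exceptional ones is below $1/8$. By independence, there are more than $N$ with probability at most $8^{-N}$. There are at most $H2^N$ choices of $(h,W)$.

(b) Let $j$ be the largest length for which $\pi|j$ is exceptional, if there is one. The parts $A_1,\dots,A_j$ contribute at most $1/L$, and $A_{j+1}$ contributes at most $H/L$. Every other part has at most a fraction $1/L$ of its elements in $W$, so the average of $z$ over it is at most $t+H/L$. □

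Let $I=[\,\lceil\kappa^5m\rceil\,]$. Consider matrices $G=(g_{il})_{i\in I,\,l\le N}$ whose entries are multiples of $1/n$ in $[-1,1]$. An entry is *large* if $|g_{il}|\ge\beta$, and *private* if it is the only large entry in its column. We call $G$ *admissible* if the following two conditions hold.

**(A1)** Each column has at most $H$ large entries, and the squares of its other entries sum to at most $\log^{-4}n$.

**(A2)** There are integers $q(t)\le n^{1/3}/\kappa$, $t\in\mathcal T$, with $q(2)=0$ and $q(1/8)\ge1$, as follows. Each row has at most $q(t)$ entries of absolute value at least $t$, and at least $q(t)/8$ of these are private and have a common sign.

**LEMMA 6**

The sets $R_\pi$ can be chosen so that the following holds. For every admissible $G$ there are $\Gamma\ge\lambda^4/8$, a row vector $\xi\in\mathbb R^I$ with $\|\xi\|_1\le2m$, and a vector $\xi'$ obtained from $\xi$ by sign changes, such that

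$$\Phi(\xi G)\ge\Gamma-1,\qquad\max\{\Phi(-\xi G),\,\Phi(\xi'G),\,\Phi(-\xi'G)\}\le6H\Gamma/\lambda .$$

*Proof*

Fix $G$ and the numbers $q(t)$. Let $\hat G$ be $G$ with the entries that are not large replaced by zero.

*The critical level.* Call $(t,h)$ *feasible* if $t\in\mathcal T$, $h\ge1$ is an integer and $q(t)\ge\kappa^{h-4}$. This forces $h\le H$. Let $\Gamma$ be the maximum of $\lambda^ht$ over feasible pairs, attained at $(t^*,h^*)$. Since $(1/8,4)$ is feasible, $\Gamma\ge\lambda^4/8$.

For $0\le h\le H$, let $t_h$ be the least $t\in\mathcal T$ with $q(t)<\kappa^{h-3}$. Either $t_h=\beta$, or $(t_h/2,h+1)$ is feasible. In both cases

$$\lambda^ht_h\le2\Gamma/\lambda.\tag{8}$$

Also $q(t_0)=0$, so all entries of $G$ are less than $t_0$ in absolute value.

Changing the signs of rows does not affect the claim. So we may choose in each row $i$ a set $D_i$ of exactly $\lceil q(t^*)/8\rceil$ columns carrying private entries $g_{il}\ge t^*$. These sets are disjoint. Let $D$ be their union.

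*Good sets of rows.* For $J\subset I$ with $|J|=m$, put

$$\xi_J=\mathbf 1_J-\frac m{|I|}\mathbf 1_I,\qquad z_J=\mathbf 1_J\hat G .$$

By (A1), $\|z_J\|_\infty\le H$. In the identity

$$\xi_JG-z_J=\xi_J(G-\hat G)-\frac m{|I|}\mathbf 1_I\hat G,$$

the last term is at most $H\kappa^{-5}$ in each coordinate. For uniformly random $J$, each coordinate of the first term on the right is a centred sample sum. Its terms are at most $2\beta$ in absolute value and its total variance is at most $\log^{-4}n$. By Bernstein's inequality, with probability $1-o(1)$,

$$\|\xi_JG-z_J\|_\infty\le1/L.\tag{9}$$

For $I'\subset I$ with $|I'|=\lceil\kappa m\rceil$, let

$$W_h(I')=\{l:\ g_{il}\le-t_h\text{ for some }i\in I'\}.$$

This set has at most $|I'|\kappa^{h-3}$ elements, so it is $h$-sparse. It is also disjoint from $D$.

For a prefix $\pi$ put $\alpha_i(\pi)=f_\pi\big((|\hat g_{il}|)_l\big)$. By (A1) and (A2),

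$$0\le\alpha_i(\pi)\le q(\beta)/m_1\le1/\kappa,\qquad\sum_{i\in I}\alpha_i(\pi)\le H.\tag{10}$$

Call $J$ *good* if (9) holds and there is such an $I'\supset J$ with $\sum_{i\in J}\alpha_i(\pi)\le1/L$ for every $h$ and every $\pi$ of level $h$ exceptional for $W_h(I')$. Goodness depends only on the sets $R_\pi\setminus D$.

On the event of lemma 5(a), at least three quarters of all $J$ are good. To see this, choose first $I'$ and then $J\subset I'$ uniformly. By (10) and (F3), each of the at most $HN$ exceptional prefixes violates the condition with probability at most $e^{-\kappa/L}$.

Let $J$ be good. The vector $-z_J$ is at most $Ht_0$ everywhere, and at most $Ht_h$ outside $W_h(I')$. Lemma 5(b), together with (8) and $\lambda^H=L$, gives $\Phi(-z_J)\le2H\Gamma/\lambda+2H+1$. By (9),

$$\Phi(-\xi_JG)\le6H\Gamma/\lambda.\tag{11}$$

*A chain on a good set.* For each seed we try to grow a chain of level $h^*$. At the current prefix $\pi$, of length $j$, say that row $i$ is *hit* if $R_\pi$ meets $D_i$. Rows are hit independently, with a common probability that is at least $\kappa^{-4}/16$ by feasibility. So at least $m$ rows are hit with probability at least $1-e^{-m}$.

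In that case choose $m_{j+1}$ of the hit rows not used before, uniformly at random. Take one element of $R_\pi\cap D_i$ for each of them, and let these elements form $A_{j+1}$.

All $L$ steps succeed with probability at least $3/4$. By symmetry between the rows, the set $J$ of rows used is then uniformly distributed. The procedure looks only at the sets $R_\pi\cap D$, and the procedures for different seeds are independent.

Condition on all the sets $R_\pi\setminus D$. If three quarters of all $J$ are good, each seed yields a good $J$ with probability at least $1/2$. So the probability that the event of lemma 5(a) holds while no seed yields a good $J$ is at most $2^{-N^3}$. There are at most $e^{N^2}$ matrices $G$. We may therefore fix the $R_\pi$ so that the event of lemma 5(a) holds and every admissible $G$ has such a chain, with a good $J$.

On the columns of this chain $z_J\ge t^*$, so $\Phi(z_J)\ge\Gamma$. With $\xi=\xi_J$, (9) gives $\Phi(\xi G)\ge\Gamma-1$, and (11) holds.

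*The sign change.* Take independent signs $\varepsilon_i$, and put $\xi'_i=\varepsilon_i\xi_i$ and $z'=\sum_{i\in J}\varepsilon_i(\hat g_{il})_l$. By (A1) and Hoeffding's inequality, $\|\xi'G-z'\|_\infty\le1/L$ with probability $1-o(1)$.

The set $W'_h=\{l:|g_{il}|\ge t_h\text{ for some }i\in J\}$ is $h$-sparse. By (10), $\sum_i\alpha_i(\pi)^2\le H/\kappa$. So with probability $1-o(1)$ we have $|f_\pi(z')|\le1/L$ for every $h$ and all $\pi$ of level $h$ exceptional for $W'_h$. The argument for (11) now applies to both $z'$ and $-z'$. □

We fix such sets $R_\pi$, which determines $\gamma$. It remains to find admissible matrices inside subspaces.

**LEMMA 7**

Let $y$ be a finitely supported random vector in $\mathbb R^n$ with

$$\tfrac14\le\max_l|\langle v_l,y\rangle|\le1,\qquad|y|\le\rho,\qquad\mathbb E\langle v_l,y\rangle^2\le n^{-1/3}\kappa^{-9}\quad(l\le N).$$

Then there are distinct vectors $y_i$, $i\in I$, in its support, and coefficients $\xi$ with a sign change $\xi'$, such that $x=\sum\xi_iy_i\ne0$ and $x'=\sum\xi'_iy_i$ satisfy

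$$\gamma(x)\ge\frac\lambda{14H}\max\{\gamma(-x),\gamma(x'),\gamma(-x')\}.$$

*Proof*

The *row* of $y$ is $(\langle v_l,y\rangle)_l$, rounded towards zero to multiples of $1/n$. By lemma 4(ii), the Gram matrix of any $n^{1/3}$ or fewer of the $v_l$ has norm at most 2. So the squares of that many entries sum to at most $2\rho^2=2n^{1/3}\kappa^{-10}$. Hence a row has at most $n^{1/3}/\kappa^2$ large entries.

For $t\in\mathcal T$, count the entries of absolute value at least $t$. Let $q(t)$ be this count rounded up to a power of two, or zero if the count is zero. There are only $(\log n)^{O(\log\log n)}=n^{o(1)}$ possible functions $q$. Condition $y$ on the most likely one and draw $2|I|$ independent samples.

In each column, the expected sum of squares is now at most $\beta^2\kappa^{-3}$. So the expected number of large entries is at most $\kappa^{-3}$, and there are more than $H$ with probability at most $\kappa^{-3H}\le n^{-6}$. By (F3), the squares of the other entries sum to more than $\log^{-4}n$ with probability at most $e^{-\log^2n}$. Thus (A1) holds with probability $1-o(1)$.

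Given one row, each of its large entries fails to be private with probability at most $\kappa^{-3}$. By Markov's inequality, with probability $1-o(1)$ at least half of the rows have the following property: for every $t\in\mathcal T$, at least half of the entries of absolute value at least $t$ are private. Keep $|I|$ such rows. They form an admissible matrix, and they are distinct because each has a private entry.

Apply lemma 6. Undoing the rounding changes each value of $\Phi$ by at most $2mL/n\le1$. Hence $\gamma(x)\ge\Gamma/2$, while the other three values are at most $7H\Gamma/\lambda$. □

**THEOREM 8**

Let $0<\delta\le1/10$ and $n\ge n_0(\delta)$. There is a gauge $\gamma$ on $\mathbb R^n$, with dual ball $K$, such that the following hold for every subspace $E$ of dimension at least $n^{1/3+\delta}$, where $D=(\log n)^{\delta/50}$.

(1) $s(\gamma,E)>D$.

(2) $\gamma$ is not $D$-close to a skewed norm on $E$.

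(3) $P_EK$ has Minkowski asymmetry greater than $D$.

(4) $E$ has no $D$-unconditional basis for the norm $\|x\|=\max(\gamma(x),\gamma(-x))$.

*Proof*

Take the gauge (6). For large $n$ we have $\lambda/14H>D$ and $2k+1\le n^{1/3+\delta}$. Let $\|x\|_0=\max_l|\langle v_l,x\rangle|$, which is a norm by lemma 4(i).

By lemma 1, statements (1)–(3) follow if we show $s(\gamma,E)\ge\lambda/14H$ whenever $\dim E=2k$. Apply (F2) to $\|\cdot\|_0$ on $E$, and diagonalize the two scalar products simultaneously. This splits $E=F_1\oplus F_2$ with

$$|x|^2\le\rho^2(x,x)\ \text{ on }F_1,\qquad|x|^2\ge\rho^2(x,x)\ \text{ on }F_2 .$$

Suppose that $\dim F_2\ge k$, and let $F\subset F_2$ have dimension $k$. For $x\in F$ we have $|\langle v_l,x\rangle|\le(x,x)^{1/2}\le|x|/\rho$. So $|P_Fv_l|\le1/\rho$ for all $l$. Lemma 4(iii) and (7) give $s(\gamma,E)\ge\kappa^4/L$, which is more than enough.

Otherwise $\dim F_1\ge k$. Let $\Pi$ be the projection on $F_1$ that is orthogonal for $(\cdot,\cdot)$, and put $y=\Pi a_i$ with $i$ the random index of (F2). Then $|y|\le\rho$ and $\|y\|_0\le1$. Moreover

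$$\mathbb E\langle v_l,y\rangle^2=\frac{(\Pi a_l,\Pi a_l)}{2k}\le\frac1{2k},\qquad\mathbb E\langle v_i,y\rangle=\frac{\dim F_1}{2k}\ge\frac12 .$$

So $\langle v_i,y\rangle\ge1/4$ with probability at least $1/3$. Conditioned on this event, $y$ satisfies the hypotheses of lemma 7. Hence $s(\gamma,E)\ge\lambda/14H$.

For (4), suppose that $y_1,\dots,y_{2k}$ are part of a $D$-unconditional basis, scaled so that $\|y_j\|_0=1$. Put

$$U=\max_l\sum_j|\langle v_l,y_j\rangle|=\max_\pm\Big\|\sum\pm y_j\Big\|_0 .$$

By (7), unconditionality and the usual bound for a maximum of Rademacher sums,

$$U\le LD\ \mathbb E\Big\|\sum\varepsilon_jy_j\Big\|_0\le LD\sqrt{2U\log2N}.$$

Hence $U\le\log^3n$. Averaging over $l$ and using lemma 4(i), we get $\sum_j|y_j|\le C\sqrt n\,U$. So at least $k$ of the $y_j$ have $|y_j|\le C\sqrt n\,U/k\le\rho$.

A uniformly random one of these satisfies $\mathbb E\langle v_l,y\rangle^2\le U/k$, so lemma 7 applies. It gives $x\ne0$ and a sign change $x'$ of $x$ with $\|x\|\ge(\lambda/14H)\|x'\|>D\|x'\|$. This is a contradiction. □

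## 5. A dominance theorem on flats

Consider a destination $b$ of weight $w_b>0$, and finitely many other destinations $a\in A$ of total weight $w_A>0$. Let the facility be confined to a flat $b+E$:

$$\min_{x\in b+E}\ FW(x)=w_b\gamma(x-b)+\sum_{a\in A}w_a\gamma(x-a).$$

The next lemma is the known dominance argument [17, 18], restricted to a flat.

**LEMMA 9**

The site $b$ is optimal for all positions of the other destinations if and only if $w_b\ge s(\gamma,E)\,w_A$. The same is true if these destinations are required to lie in $b+E$.

*Proof*

For $u\in E$ the triangle inequality gives

$$FW(b+u)-FW(b)\ge w_b\gamma(u)-w_A\gamma(-u).$$

Equality holds when all other destinations are placed at $b+u$. □

Theorems 3 and 8 now give the following.

**COROLLARY 10**

(a) For large $n$ and every gauge on $\mathbb R^n$, there is a subspace $E$ of dimension at least $c(n/\log n)^{1/3}$ such that $b$ is optimal on $b+E$ whenever $w_b\ge C\,w_A\log^3n$.

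(b) For $0<\delta\le1/10$ and $n\ge n_0(\delta)$, there is a gauge on $\mathbb R^n$ such that every flat of dimension at least $n^{1/3+\delta}$ contains an instance in which $w_b=w_A(\log n)^{\delta/50}$ and yet $b$ is not optimal on that flat.

Thus no fixed supermajority restores dominance, for all gauges, on flats of dimension $n^{1/3+\delta}$. It remains open whether the exponent in theorem 8 can be lowered, and whether the exponent in theorem 3 can be raised.
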